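# Lower bounds for approximability by pseudomonotone mappings in multivalued complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An existence theorem of Flores-Bazán and López for the multivalued complementarity problem on $\mathbb R^n_+$ assumes that the mapping is a graphical limit of pseudomonotone mappings. We show that this hypothesis has no equivalent form which an algorithm can check. For each $n\ge 12$ it is undecidable for semialgebraic mappings. When the dimension is part of the input, it is NEXP-hard for polyhedral mappings which vanish outside $2n$ points. The second bound holds with an explicit gap. The corresponding gap problem, for the least violation of quasimonotonicity by a normalized extension of finite data, is NEXP-complete.

**Mathematics Subject Classification.** 90C33, 47H05, 49J53, 68Q17.

*Keywords and phrases.* Multivalued complementarity problem, pseudomonotone mapping, graphical convergence, undecidability.

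## 1. Introduction and notation

Given a multifunction $\Phi:\mathbb R^n_+\rightrightarrows\mathbb R^n$ and $q\in\mathbb R^n$, the multivalued complementarity problem is to
$$\text{find } x\ge0,\ y\in\Phi(x)\text{ with } y+q\ge0,\ \langle y+q,x\rangle=0.\tag{MCP}$$
Continuing the work of Gowda and Pang [9], Flores-Bazán and López [7] obtained existence results for graphical limits of well-behaved mappings. By their Theorem 6.8(b), (MCP) is solvable when $\Phi$ is approximable by $q$-pseudomonotone mappings and
$$V_q(\Phi):=\{v\ge0:\langle y+q,v\rangle\le0\ \ \forall y\in\Phi(\mathbb R^n_+)\}=\{0\}.$$

Monotonicity and copositivity pass to graphical limits ([7], Prop. 6.6). For these classes, approximability is therefore a condition on at most two points of the graph at a time. Pseudomonotonicity does not pass to limits ([7], Ex. 6.7), and one would like to name the weaker property which describes them. Quasimonotonicity and proper quasimonotonicity [5] are natural candidates. We prove that no improvement of this kind is possible.

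- For each $n\ge12$, approximability of semialgebraic mappings is undecidable (Th. 4.1). Hence no first-order property of the graph is equivalent to it.
- For polyhedral mappings in variable dimension, approximability is hard for nondeterministic exponential time, NEXP (Th. 6.3). Hence, unconditionally, it has no certificates of polynomial length which can be checked in polynomial time.

All our hard instances satisfy the other hypothesis, $V_q(\Phi)=\{0\}$.

For comparison, pseudomonotonicity itself is decidable for semialgebraic mappings [16], although it is NP-hard for gradients of polynomials [3]. The closest work on finite data belongs to revealed preference theory. Afriat [1] treated data without cycles. John gave finite tests for two models of nontransitive choice, namely proper quasimonotonicity [11] and monotonicity after rescaling [12]. Aguiar et al. [2] note that no such test is known for quasiconcave preference functions. An NP-hardness result for a different model is in [6]. We know of no published lower bound for the closure of the pseudomonotone class.

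Section 2 contains preliminaries, and Section 3 a basic lemma for building pseudomonotone functions. Undecidability is proved in Section 4. Sections 5 and 6 treat polyhedral mappings. Section 7 gives a matching upper bound for the gap problem.

We write $\|\cdot\|$ for the Euclidean norm, $e^j$ for the coordinate vectors, $\mathbf 1$ for the vector of ones, $t^\pm=\max\{\pm t,0\}$, and $\operatorname{pos}^+A=\{tx:t>0,\ x\in A\}$. Multifunctions have nonempty values. A *cusco* is an upper semicontinuous multifunction with compact convex values, and $\mathcal X$ is the set of cuscos on $\mathbb R^n_+$. Replacing $\Phi$ by $\Phi+q$, we take $q=0$.

## 2. Definitions and preliminaries

A pair $(p,y)$ *points to* $x$ if $\langle y,x-p\rangle>0$. A set of pairs, or a multifunction identified with its graph, is:

- *pseudomonotone* if $\langle y,x'-x\rangle\ge0$ implies $\langle y',x'-x\rangle\ge0$ for all its pairs $(x,y),(x',y')$;
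- *strictly pseudomonotone* if the last inequality is strict whenever $x\ne x'$;
- *quasimonotone* if no two of its pairs point to each other's first components;
- *acyclic* if it has no cyclic sequence of pairs, each pointing to the first component of the next.

For pseudomonotone $\Psi$, contraposition gives
$$(p,y)\in\operatorname{gph}\Psi\text{ points to }x\ \Longrightarrow\ \langle y',p-x\rangle<0\quad\forall y'\in\Psi(x).\tag{2.1}$$
Following [7], Definition 6.5, we call $\Phi\in\mathcal X$ *approximable* if it is the graphical limit [15] of pseudomonotone members of $\mathcal X$.

**Definition 2.1.** For a compact set $D\subset\mathbb R^n_+\times\mathbb R^n$, put
$$\Phi_D(x)=\operatorname{co}\big(\{0\}\cup\{y:(x,y)\in D\}\big).$$

Then $\Phi_D\in\mathcal X$. It is semialgebraic if $D$ is, polyhedral if $D$ is finite, and acyclic if $D$ is. If $\mathbf 1$ is one of its values, then $V_0(\Phi_D)=\{0\}$.

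**Definition 2.2.** The *defect* of a set of pairs is the supremum of
$$\min\{\langle y,x'-x\rangle,\langle y',x-x'\rangle\}$$
over its members $(x,y),(x',y')$. A finite set $D$ is *normalized* if $\|y\|_\infty=1$ for all $(p,y)\in D$. In that case put $L_D=1+\max\|p\|_\infty$. Let $\theta(D)$ be the infimum of the defect of $D\cup\operatorname{gph}g$ over all functions $g:[0,L_D]^n\to\{y:\|y\|_\infty=1\}$.

We use Afriat's theorem [1, 8] in the following form. Suppose finitely many pairs $(p_i,y_i)$ are such that, along any cycle on which all terms $\langle y_i,p_{i+1}-p_i\rangle$ are nonnegative, all these terms vanish. Then there is a finite convex function $f$ with $y_i\in\operatorname{pos}^+\partial f(p_i)$ for every $i$.

**Proposition 2.3.** *Let $D\subset\mathbb R^n_+\times\mathbb R^n$ be compact.*

(a) *Suppose that for every $\varepsilon>0$ and every finite $E\subset\operatorname{gph}\Phi_D$ with nonzero second components, there is a pseudomonotone cusco $G$ with the following property: for each $(p,y)\in E$, some $p'\ge0$ satisfies $\|p'-p\|<\varepsilon$ and $y\in\operatorname{pos}^+G(p')$. Then $\Phi_D$ is approximable.*

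(b) *If $D$ is acyclic, then $\Phi_D$ is approximable.*

(c) *Let $D$ be finite and normalized. If each pair of $D$ is within $\rho\le1/2$, in the sup norm, of a pair in the graph of one pseudomonotone multifunction $\Psi$ on $\mathbb R^n_+$, then $\theta(D)\le4nL_D\rho$.*

*Proof.* (a) Let $E$ be a finite $1/k$-net of the bounded set $\{(p,y)\in\operatorname{gph}\Phi_D:y\neq0\}$. Take $\varepsilon<1/k$ so small that distinct points $p$ give distinct points $p'$. Choose a continuous $c>0$ such that $c(x)G(x)$ lies in the ball of radius $1/k$, and put
$$\Phi^k(x)=\operatorname{co}\big(c(x)G(x)\cup\{y:(p,y)\in E,\ p'=x\}\big).$$
This is a cusco with $\Phi^k(x)\subset\operatorname{pos}^+G(x)$, so it is pseudomonotone. Its graph is within Hausdorff distance $2/k$ of $\operatorname{gph}\Phi_D$.

(b) Let $E=\{(p_i,y_i)\}$ be as in (a). Put $n_i=y_i/\|y_i\|$ and $p_i'=p_i+\eta(n_i+\mathbf 1)\ge0$, with $\eta>0$ small. Then
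$$\langle n_i,p_j'-p_i'\rangle=\langle n_i,p_j-p_i\rangle-\tfrac\eta2\|n_i-n_j\|^2 .$$
If the left side is nonnegative, then either $(p_i,y_i)$ points to $p_j$, or $n_i=n_j$ and both inner products vanish. In the second case, $j$ can be deleted from a cycle without changing the value of the following term. A cycle of nonnegative terms, not all zero, would thus contradict the acyclicity of $E$. Afriat's theorem applies to the pairs $(p_i',n_i)$, and we use (a) with $G=\partial f$.

(c) Let $g(x)=\mathbf 1$ if $0\in\Psi(x)$, and let $g(x)$ be a normalized element of $\Psi(x)$ otherwise. By (2.1), no pair of $\operatorname{gph}\Psi$ points to a zero of $\Psi$. Hence $\operatorname{gph}g$, together with the normalized pairs approximating $D$, has defect zero. Replacing the latter by $D$ moves points by at most $\rho$ and values by at most $2\rho$. Each inner product changes by at most $2n\rho L_D+2n\rho$. □

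## 3. A construction of pseudomonotone functions

Let $f_a$, $a\in A$, be finitely many convex functions on $\mathbb R^n$, and let "$a$ beats $b$" be an asymmetric relation on $A$, possibly with cycles. A *winner* of $V\subset A$ is a member which beats all the others. We call $V$ *admissible at* $x$ if
$$\{a:f_a(x)>0\}\subset V\subset\{a:f_a(x)\ge0\}.$$

**Lemma 3.1** (basic lemma). *Let $X$ be compact and convex, let $p_i\in X$ and $y_i\ne0$, and let $a_i\in A$ be distinct indices with $f_{a_i}=\langle y_i,\cdot-p_i\rangle$. Assume that:*

(a) *every nonempty set admissible at a point of $X$ has a winner;*

(b) *$a_i$ is the winner of $\{a:f_a(p_i)\ge0\}$ for each $i$.*

*Then there is a continuous strictly pseudomonotone $F:\mathbb R^n\to\mathbb R^n$ with $F(p_i)=y_i$ for all $i$.*

*Proof.* For $\eta\in(0,1)$ put $p_i'=p_i-\eta y_i/\|y_i\|$ and
$$\tilde f_{a_i}(x)=\langle y_i,x-p_i'\rangle+\eta\|x-p_i'\|^2.$$
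For the other indices put $\tilde f_a=f_a+\eta\|\cdot\|^2$. Add an index $\top$ beating all others and an index $\bot$ beaten by all others, with
$$\tilde f_\top(x)=\operatorname{dist}(x,X)+\eta(\|x\|^2-\rho^2),\qquad \tilde f_\bot(x)=1+\|x\|^2,$$
where $\rho=2+\max_X\|\cdot\|$. All these functions are strictly convex.

For small $\eta$, the set $V(x)=\{a:\tilde f_a(x)>0\}$ has a winner for every $x\in\mathbb R^n$. Otherwise there are $\eta\to0$ and points $x_\eta$ at which $V(x_\eta)$ is one fixed set $V$ without a winner. Since $\top\notin V$, the points $x_\eta$ have a limit point in $X$. There $V\setminus\{\bot\}$ is nonempty and admissible, contradicting (a).

Let $C_a$ be the set of points where $a$ wins, and define the cusco
$$G(x)=\operatorname{co}\bigcup\{\partial\tilde f_a(x):x\in\operatorname{cl}C_a\}.$$
We claim that $G$ is strictly pseudomonotone. If not, there are distinct points $x\in\operatorname{cl}C_a$, $x'\in\operatorname{cl}C_b$ and subgradients $y\in\partial\tilde f_a(x)$, $y'\in\partial\tilde f_b(x')$ with $\langle y,x'-x\rangle\ge0$ and $\langle y',x-x'\rangle\ge0$. Strict convexity gives
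$$\tilde f_a(x')>\tilde f_a(x)\ge0,\qquad\tilde f_b(x)>\tilde f_b(x')\ge0.$$
Thus $a\ne b$. At points of $C_a$ near $x$ we find that $a$ beats $b$. Likewise $b$ beats $a$, a contradiction.

By (b), for small $\eta$ we have $p_i'+sy_i\in C_{a_i}$ for all small $s>0$. Hence $y_i\in G(p_i')$.

Now let $z(x)$ solve the variational inequality for $G$ on the closed ball $B(x,\eta)$. It exists by the multivalued Hartman–Stampacchia theorem and is unique by strict pseudomonotonicity. It is continuous in $x$ because $G$ is a cusco. Put $F_0(x)=x-z(x)$. The vector $y\in G(z(x))$ in the variational inequality is a nonnegative multiple of $F_0(x)$. So if $\langle F_0(x),x'-x\rangle\ge0$, then, writing $z=z(x)$ and $z'=z(x')$,
$$\langle y,z'-z\rangle=\langle y,x'-x\rangle+\langle y,(x+z'-x')-z\rangle\ge0 .$$
If also $\langle F_0(x'),x-x'\rangle\ge0$, the symmetric inequality gives $z=z'$. Adding the two hypotheses then gives $x=x'$. Thus $F_0$ is strictly pseudomonotone.

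Finally $z(p_i)=p_i'$, so $F_0(p_i)$ is a positive multiple of $y_i$. The $p_i$ are distinct by (b), and we obtain $F$ by multiplying $F_0$ by a positive continuous function. □

## 4. Undecidability for semialgebraic mappings

An instance of Post's correspondence problem is a finite list of pairs $(v_i,w_i)$ of nonempty words over $\{1,2\}$. A solution is a nonempty sequence of indices along which the $v_i$ and the $w_i$ have the same concatenation. Solvability is undecidable [14].

We use the standard encoding of words by decimals and the standard lifting of balls to half-spaces. An additional segment in the domain turns a solution of any length into an obstruction which survives perturbation.

**Theorem 4.1.** *Let $n\ge12$. From an instance of Post's problem one can compute a compact semialgebraic set $D\subset\mathbb R^n_+\times\mathbb R^n$, defined over $\mathbb Q$ and with $V_0(\Phi_D)=\{0\}$, such that:*

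(a) *if the instance has no solution, then $D$ is acyclic and $\Phi_D$ is approximable;*

(b) *if it has a solution, then $\Phi_D$ is not approximable.*

*Hence approximability of semialgebraic cuscos on $\mathbb R^n_+$ is undecidable.*

*Proof.* Let $\ell$ bound the lengths of the words, and let $0.v$ be the decimal fraction with digits $v$. On $[0,1]^3$ define
$$T_i\nu=\big(0.v_i+10^{-|v_i|}\nu_1,\ \ 0.w_i+10^{-|w_i|}\nu_2,\ \ 10^{-\ell-1}\nu_3\big),$$
and let $c^0=(0,0,1/100)$. Put $\iota(\nu)=(1,\nu,\|\nu\|^2)$ and $b(c)=(c_3^2-\|c\|^2,2c,-1)$ in $\mathbb R^5$. Then
$$\langle b(c),\iota(\nu)\rangle=c_3^2-\|\nu-c\|^2 .$$
Let $E_0,E_1,E_2$ embed $\mathbb R^5,\mathbb R^5,\mathbb R^2$ as disjoint blocks of coordinates of $\mathbb R^n$. The set $D$ consists of the following pairs, for all $i$, $j\in\{0,1\}$, $\nu\in[0,1]^3$ and $s\in[0,1]$:

1. $\big(E_j\iota(\nu),\,E_{1-j}b(T_i\nu)\big)$;
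2. $\big(E_2(1,s),\,E_2(s,-1)\big)$;
3. $\big(E_2(1,0),\,E_0b(c^0)\big)$;
4. $\big(E_j\iota(\nu),\,E_2(1,0)\big)$, provided $\nu_1=\nu_2\ge1/10$;
5. $(0,\mathbf 1)$.

Each pair $(p,y)$ has $\langle y,p\rangle=0$, so it points to $x$ exactly when $\langle y,x\rangle>0$.

(a) Suppose $D$ has a cycle. Nothing points to $0$. Steps of type 1 strictly decrease $\nu_3$, and steps of type 2 strictly decrease $s$. The cycle therefore contains a step of type 3, followed by $K$ steps of type 1 and a step of type 4. This gives points $\nu^0,\dots,\nu^K$ with $\nu^K_1=\nu^K_2\ge1/10$ and
$$\|\nu^0-c^0\|<r_0:=\tfrac1{100},\qquad\|\nu^k-T_{i_k}\nu^{k-1}\|<r_k:=10^{-\ell-1}\nu_3^{k-1}.$$
In particular $K\ge1$. Since $\nu_3^k<2r_k$, we have $r_k\le5^{-k}10^{-k\ell}/100$. For $V=v_{i_K}\cdots v_{i_1}$ it follows that
$$10^{|V|}\,|\nu_1^K-0.V|\le\sum_{k=0}^K10^{k\ell}r_k\le\tfrac1{80}.$$
The same holds for $\nu_2^K$ and $W=w_{i_K}\cdots w_{i_1}$. Thus $|0.V-0.W|\le10^{-\mu}/40$, where $\mu=\min\{|V|,|W|\}$. Distinct words would give a difference of at least $\frac79\,10^{-\mu-1}$. So $V=W$, and the instance has a solution. Proposition 2.3(b) completes the proof of (a).

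(b) A solution gives an exact orbit $\nu^0=c^0$, $\nu^k=T_{i_k}\nu^{k-1}$, with $\nu^K_1=\nu_2^K\ge1/10$. Put $P_k=E_{k\bmod2}\,\iota(\nu^k)$. For $k<K$ let $(P_k,y_k)$ be the pair of type 1 with index $i_{k+1}$, so that $\langle y_k,P_{k+1}\rangle>0$.

For $\alpha\in(0,1)$ let $(Q_k,\bar y_k)$ be the pair of type 2 with $s=s_k:=1-(\alpha/2)^{k+1}$. Put
$$M_{-1}=E_2(1,0),\qquad M_k=\tfrac12(P_k+Q_k)\quad(0\le k<K),\qquad M_K=P_K .$$
For $0\le k<K$, both $y_k$ and $\bar y_k$ are orthogonal to $M_k$. Fix $\alpha$ so small that $\langle y_k,\alpha M_{k-1}+M_{k+1}\rangle>0$ for these $k$. We also have
$$2\langle\bar y_k,\alpha M_{k-1}+M_{k+1}\rangle\ge\alpha(s_k-s_{k-1})-(s_{k+1}-s_k)>0 .$$

For $0<\tau<1/2$, define points by $z_{-1}=M_{-1}$, $z_K=M_K$ and
$$z_k=(1-\tau\alpha-\tau)\tfrac12(P_k+Q_k)+\tau\alpha z_{k-1}+\tau z_{k+1}\qquad(0\le k<K).\tag{4.1}$$
This system is strictly diagonally dominant. Its solution consists of convex combinations of the $M_k$, and $z_k\to M_k$ as $\tau\to0$. We can thus fix $\tau$ so that:

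- $(P_k,y_k)$ and $(Q_k,\bar y_k)$ point to $z_k$ for $0\le k<K$;
- the pair of type 3, located at $z_{-1}$, points to $z_0$;
- the pair of type 4 at $z_K$ points to $z_{K-1}$.

Suppose $\Phi_D$ is approximable. Replace these finitely many pairs by nearby pairs in the graph of a pseudomonotone $\Psi\in\mathcal X$, and solve (4.1) again. The new points $z_k$ lie in $\mathbb R^n_+$, and the three properties persist.

Assume that a pair of $\operatorname{gph}\Psi$ at $z_{k-1}$ points to $z_k$, where $k<K$, and let $y\in\Psi(z_k)$. By (2.1), $\langle y,\cdot-z_k\rangle$ is negative at $z_{k-1}$, $P_k$ and $Q_k$. By (4.1) it is positive at $z_{k+1}$. Induction yields a pair at $z_{K-1}$ pointing to $z_K$. This contradicts (2.1) and the third property. □

**Corollary 4.2.** *Let $n\ge12$.*

(a) *No first-order sentence in the language of ordered fields, with a predicate for $\operatorname{gph}\Phi$, is equivalent to approximability on $\mathcal X$.*

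(b) *For every $k$ there is a non-approximable semialgebraic $\Phi\in\mathcal X$ such that any $k$ pairs of its graph lie in the graph of an approximable mapping.*

*Proof.* (a) Tarski's algorithm [16] would decide such a sentence for $\Phi_D$.

(b) The instance $(1^{k+1},1),(1,11)$ is solvable, but has no solution of length at most $k$. By the proof of Theorem 4.1(a), any $k$ pairs of $\operatorname{gph}\Phi_D$ form an acyclic set. Apply Proposition 2.3(b) to that set. □

## 5. Conflict systems and a class of polyhedral mappings

Acyclicity of a finite set is easy to test, so the polyhedral case needs a different construction.

**Definition 5.1.** A *conflict system* on $[0,1]^m$, $m\ge1$, consists of:

- a finite set of *states*, partitioned into *cells* of size at least two;
- *conflicts*, which are unordered pairs of distinct states;
- *bans*, which are pairs formed by a state and a facet of the cube.

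Every state must occur in a conflict or a ban, and every facet in a ban.

A *Lipschitz solution* is a family of functions $\lambda_\sigma:[0,1]^m\to[0,1]$, each $2m$-Lipschitz for the sup norm, with sum $1$ on each cell. We require that $\lambda_\sigma\lambda_{\sigma'}=0$ for each conflict, and that $\lambda_\sigma=0$ on the facets where $\sigma$ is banned.

A *grid solution of order $R$* selects a state from each cell at each $\nu\in\{0,\dots,R\}^m$. No state selected at $\nu$ may be banned on a facet containing $\nu/R$. States selected at $\nu$ and $\nu'$ may not conflict if $\|\nu-\nu'\|_\infty\le1$.

A *dependency quantified Boolean formula* (DQBF) has variables $x_1,\dots,x_m,y_1,\dots,y_l$, sets $I_j\subset\{1,\dots,m\}$, and a nonempty list of clauses. It is *true* if each $y_j$ can be made a function of $(x_k)_{k\in I_j}$ so that all clauses hold for all $x$. Deciding truth is NEXP-complete [13].

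**Proposition 5.2.** *From a DQBF one can compute in polynomial time a conflict system such that:*

(a) *if the formula is true, there is a Lipschitz solution;*

(b) *if there is a grid solution of some order, the formula is true.*

*Proof.* The cell of $y_j$ has states "$y_j=0$", "$y_j=1$" and a state $*_k$ for each $k\in I_j$. The cell of a clause has one state for each of its literals and a state $*_k$ for each $k\le m$.

Each $*_k$ is banned on both facets $\xi_k=0$ and $\xi_k=1$. A literal in $x_k$ is banned on the facet which falsifies it. A literal in $y_j$ conflicts with the value of $y_j$ which falsifies it, and the two values of $y_j$ conflict.

(a) Round $\xi$ to $x\in\{0,1\}^m$ and put $t_k=|2\xi_k-1|$. Consider a cell whose starred states are indexed by $I$. Give $*_k$ the weight $(1-t_k)\prod_{i\in I,\,i<k}t_i$. Give the remaining weight $\prod_{i\in I}t_i$ to the value of $y_j$ at $x$, or to the first true literal of the clause. This weight vanishes wherever its recipient changes, so we obtain a Lipschitz solution.

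(b) Fix the coordinates in $I_j$ at values in $\{0,R\}$. On the resulting connected subgrid, no starred state of $y_j$ is selected, so its selected value is constant. At the corners of the grid, $y_j$ is thus a function of the permitted variables, and every clause selects a true literal. □

We now attach a graph to a conflict system. Representing logic by orientations of edges is an idea familiar from constraint logic [10].

For each facet add a cell $\{\mathrm{on},\mathrm{off}\}$, called its *switch*, and replace each ban on that facet by a conflict with on. The switch is *lower* or *upper*, with index $k$, according as the facet is $\xi_k=0$ or $\xi_k=1$. The graph has:

- a *main node* for each cell, including the switches;
- for each conflict $\{\sigma,\sigma'\}$, a *wire* $r_0r_1\cdots r_8$ with seven new nodes, from the cell of $\sigma$ to the cell of $\sigma'$;
- a *leaf* attached to each switch.

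A wire incident to a switch is numbered starting from the switch. The graph has girth at least $8$.

Each node $r$ carries a cyclically ordered set $J_r$ of states, with successor map $\sigma\mapsto\sigma^+$. Its neighbours are partitioned into nonempty sets $N(\sigma)$, $\sigma\in J_r$. At a main node, $J_r$ is the cell and $N(\sigma)$ consists of the neighbours at which the wires of $\sigma$ begin, while $N(\mathrm{off})$ is the leaf. Every other node has one state per neighbour.

Write $[r,s]$ for the state $\sigma\in J_r$ with $s\in N(\sigma)$. For all adjacent $r,s$ draw an *arrow*
$$[s,r]\to[r,s]^+ .$$
No two states have arrows to each other, since no two leaves are adjacent. Put
$$W_r=J_r\cup\{[s,r]:s\text{ adjacent to }r\}.$$
As the graph has no triangles, an arrow within $W_r$ ends either in $J_r$ or at the state of a leaf.

Let $\Sigma$ be the set of all states, and put
$$n=|\Sigma|+m,\qquad\delta=\frac1{8n},\qquad R=n^C,\qquad L=\delta^{-20}4^R .$$
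Here $C$ is an absolute integer constant. It is chosen so that the finitely many inequalities marked "for large $C$" below hold for all $n\geq 2$.

Write $(x;u)$ for the point $(x,-u)\in\mathbb R^\Sigma\times\mathbb R^m=\mathbb R^n$. Define $P^\sigma\in\mathbb R^\Sigma$ by $P^\sigma_\sigma=0$ and $P^\sigma_\alpha=1$ if $\alpha\to\sigma$. For all other $\alpha$, put
$$P^\sigma_\alpha=-\delta^8,\quad-\delta^2,\quad\text{or}\quad-\delta^{-3},$$
according as the nodes of $\alpha$ and $\sigma$ are equal, adjacent, or neither.

We specify each pair $(p,y)$ of our set $D$ by $p$ and the affine function $\langle y,\cdot-p\rangle$.

| Index | Point | Affine function |
|---|---|---|
| state $\sigma$ of a non-leaf | $p^\sigma=(P^\sigma;0)$ | $f_\sigma=x_\sigma$ |
| state $\beta$ of a lower leaf, index $k$ | $p^\beta=(P^\beta;0)$ | $f_\beta=x_\beta-\delta^2u_k$ |
| state $\beta$ of an upper leaf, index $k$ | $p^\beta=(P^\beta;2^Re^k)$ | $f_\beta=x_\beta$ |
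| $j=1,\dots,n$ | $B^j=(-\mathbf 1;0)-jLe^j$ | $\omega_j=\langle\mathbf 1,\cdot-B^j\rangle$ |

This set is normalized, has at most $2n$ pairs, and is computable in polynomial time. We translate all points by $2nL\mathbf 1$ to place them in $\mathbb R^n_+$, and suppress the translation in the notation.

Let $X$ be the convex hull of the points. For large $C$, we have $x\le\mathbf 1$ and $0\le u\le2^{3R}\mathbf 1$ on $X$.

**Lemma 5.3.** *For $(x;u)\in X$, the set $\{\alpha:x_\alpha\ge-\delta^{11}\}$ is contained in $W_r$ for some non-leaf $r$.*

*Proof.* The *star* of a state $\alpha$ consists of its node together with $N(\alpha)$. Suppose $\alpha$ and $\alpha'$ have disjoint stars. There is no $4$-cycle, so after exchanging them if necessary, no member of $N(\alpha)$ is adjacent to the node of $\alpha'$.

Consider $2\delta^{-2}x_\alpha+x_{\alpha'}$ at the points of $D$. At $p^\sigma$ it equals $2\delta^{-2}-\delta^{-3}$ if $\alpha\to\sigma$, and it is at most $-1$ if $\alpha'\to\sigma$. At all other points it is at most $-\delta^8$. It is therefore at most $-\delta^8$ on $X$, which excludes $x_\alpha,x_{\alpha'}\ge-\delta^{11}$.

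The stars of the states in question thus meet pairwise. They lie in a ball of radius $3$ of the graph, which induces a tree. Pairwise intersecting subtrees have a common node $r$, so the states lie in $W_r$. If $r$ is a leaf, replace it by its switch. □

## 6. The lower bound for polyhedral mappings

**Proposition 6.1.** *If $\theta(D)<\delta^9$, the conflict system has a grid solution of order $R$.*

*Proof.* Take $g$ such that $D\cup\operatorname{gph}g$ has defect less than $\varepsilon=\delta^9$. For a non-leaf $r$ define
$$z^r_\alpha=\begin{cases}\delta^8&\text{if }\alpha\in J_r,\\ \delta&\text{if }r\in N(\alpha),\\-2\delta^2&\text{for the other states of neighbours of }r,\\-2\delta^{-3}&\text{otherwise.}\end{cases}$$
For a grid point $\nu$ put $z^r(\nu)=(z^r;(2^{\nu_k})_k)$. These points lie in the domain of $g$. Call $\sigma\in J_r$ *chosen at* $\nu$ if
$$\langle g(z^r(\nu)),z^s(\nu')-z^r(\nu)\rangle\ge\varepsilon$$
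for all non-leaves $s\in N(\sigma)$ and all grid points $\nu'$ with $\|\nu'-\nu\|_\infty\le1$. The state off is always chosen.

We claim that every non-leaf has a chosen state, and that on is chosen whenever $\nu/R$ lies in its facet.

Suppose the claim fails at $z=z^r(\nu)$. Put $y=g(z)$ and $Z=3\delta^{-3}2^R$. The functions $f_\sigma$, $\sigma\in J_r$, and all $\omega_j$ are at least $\delta^8$ at $z$. If $r$ is a switch, then $\nu/R$ lies in its facet, and the same bound holds for the function of its leaf. By the bound on the defect,
$$\langle y,p-z\rangle<\varepsilon\tag{6.1}$$
for all the corresponding points $p$ of $D$. Taking $p=B^j$ gives $y_j\ge-2nZ/L$. So some coordinate of $y$ equals $1$, and
$$\langle y,v\rangle\ge\delta^8-2n^2Z^2/L>\varepsilon\qquad\forall v\in[\delta^8,Z]^n.\tag{6.2}$$

For each $\sigma\in J_r$ there is a point $w^\sigma$ with $\langle y,w^\sigma-z\rangle<\varepsilon$. It is the point of the leaf if $\sigma=\mathrm{off}$, and otherwise a point $z^s(\nu')$ witnessing that $\sigma$ is not chosen. Let $\bar p$ and $\bar w$ be the averages of the $p^\sigma$ and the $w^\sigma$ over $J_r$, and put
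$$v=(1-\delta^6)\bar p+\delta^6\bar w-z .$$
By (6.1), $\langle y,v\rangle<\varepsilon$.

The last $m$ coordinates of $v$ lie in $[1/2,2^R]$, and all coordinates are at most $Z$. For $\alpha\in J_r$ we have $\bar w_\alpha\ge\delta/n-2\delta^2=6\delta^2$, so $v_\alpha\ge4\delta^8$. For the other states we use $\bar w_\alpha\ge-2\delta^{-3}$. In the remaining three cases of the definition of $z^r_\alpha$, we have respectively $\bar p_\alpha\ge7\delta$, $\bar p_\alpha=-\delta^2$ and $\bar p_\alpha=-\delta^{-3}$. Hence
$$v_\alpha\ge5\delta-2\delta^3,\qquad v_\alpha\ge\delta^2-2\delta^3,\qquad v_\alpha\ge\delta^{-3}-2\delta^3 .$$
This contradicts (6.2) and proves the claim.

By the bound on the defect, the states $[r,s]$ and $[s,r]$ of a wire edge cannot be chosen at grid points at distance at most $1$. Therefore, if $[r_0,r_1]$ is chosen at $\nu$, then so are $[r_1,r_2],\dots,[r_7,r_8]$. It follows that $[r_8,r_7]$ is not chosen within distance $1$ of $\nu$. Selecting chosen states thus respects all conflicts and, through the switches, all bans. □

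**Proposition 6.2.** *If the conflict system has a Lipschitz solution, then $D$ lies in the graph of a continuous strictly pseudomonotone function.*

*Proof.* We turn the solution into weights, use them to rank a family of convex functions, and apply the basic lemma.

(a) *Weights at main nodes.* Let $\operatorname{pr}$ be the projection of $\mathbb R$ onto $[0,1]$. Compose the solution with $\xi\mapsto(\operatorname{pr}(5\xi_k-2))_k$, so that it is defined on $\mathbb R^m$. Put $\lambda_{\rm on}=\operatorname{pr}(2-5\xi_k)$ at a lower switch and $\lambda_{\rm on}=\operatorname{pr}(5\xi_k-3)$ at an upper one, with $\lambda_{\rm off}=1-\lambda_{\rm on}$. Then $\lambda_\sigma\lambda_{\sigma'}=0$ for all conflicts, including those which replaced bans.

At a main node $r$ put $\gamma_\sigma=2|J_r|\lambda_\sigma-1$. Give one state of $J_r$ the weight $0$, and define the remaining weights on $W_r$ by
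$$\psi_{[s,r]}=\psi_{[r,s]}-2\gamma_{[r,s]},\qquad\psi_{[r,s]^+}=\psi_{[s,r]}+2 .$$
This is consistent around the cyclic order because $\sum_\sigma(2-2\gamma_\sigma)=0$. Every arrow into $J_r$ raises the weight by $2$.

(b) *Weights on wires.* On the wire of $\{\sigma,\sigma'\}$ write
$$\psi_{[r_j,r_{j+1}]}=a_j=c_j+\gamma_j,\qquad\psi_{[r_{j+1},r_j]}=b_j=c_j-\gamma_j .$$
Part (a) fixes $\gamma_0=\gamma_\sigma$, $\gamma_7=-\gamma_{\sigma'}$ and $c_0,c_7\in[-6n,6n]$. Since $\lambda_\sigma\lambda_{\sigma'}=0$, we have $\max\{\gamma_0^-,\gamma_7^+\}=1$. Put $c_1=c_0$, $c_2=\dots=c_6=c_7$, and
$$\gamma_j=13n\big(j\gamma_7^+-(7-j)\gamma_0^-\big)\qquad(1\le j\le6).$$

The two arrows in $W_{r_j}$ go from weight $a_{j-1}$ to $a_j$ and from weight $b_j$ to $b_{j-1}$. For each $\xi$ and $1\le j\le7$, one of the following holds:

- (W1) both arrows raise the weight by at least $1/24$;
- (W2) one of the sets $\{a_{j-1},a_j\}$, $\{b_{j-1},b_j\}$ lies above the other by at least $1/24$.

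Indeed, for $2\le j\le6$ we have $\gamma_j-\gamma_{j-1}\ge13n$, which gives (W1). Let $j=1$. If $\gamma_0\ge-1/12$, then $\gamma_7^+=1$ and $\gamma_1\ge6n\ge\gamma_0+1$, which gives (W1). If $\gamma_0<-1/12$, we get (W1) when $\gamma_1\ge-1/24$ and (W2) otherwise. The case $j=7$ is symmetric.

All weights, and their Lipschitz constants, are bounded by a fixed polynomial $\Lambda$ in $n$. For large $C$ we have $\Lambda<\sqrt R$.

(c) *Functions and ranks.* Each state $\sigma$ *owns* its function $f_\sigma$. If its node is not a leaf, it also owns the convex functions
$$f_{\sigma,\nu}(x;u)=x_\sigma+\kappa_\sigma(x)-R^{-2}\sum_{k=1}^m\big(\nu_k+2^{-\nu_k}u_k\big),\qquad\nu\in\{1,\dots,3R\}^m,$$
where $\kappa_\sigma(x)=\delta^{15}\max_\alpha(x_\alpha-P^\sigma_\alpha)^+$. On $X$ we have $\kappa_\sigma\le\delta^{11}$, so there
$$\sigma\text{ owns a function which is nonnegative at }(x;u)\ \Longrightarrow\ x_\sigma\ge-\delta^{11}.\tag{6.3}$$
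Put $\ell_k=\log_2\max\{u_k,2\}$. Since $x_\sigma+\kappa_\sigma\le2$ on $X$, we also have
$$f_{\sigma,\nu}(x;u)\ge0\ \Longrightarrow\ \nu_k\ge\ell_k-\log_2(2R^2)\quad\forall k.\tag{6.4}$$

The *rank* of $f_\sigma$ is $-\infty$ at a non-leaf, $+\infty$ at a lower leaf, and $-4mR$ at an upper leaf. The rank of $f_{\sigma,\nu}$ is
$$h_\sigma(\nu)=-\sum_k\nu_k+\sqrt R\,\psi_\sigma(\nu/R)-\chi_\sigma(\nu).$$
Here $\chi_\sigma(\nu)=60m(\nu_k-0.9R)^+$ if $\sigma$ is the state off of the upper switch of index $k$, or has an arrow to that state. Otherwise $\chi_\sigma=0$.

The function $h_\sigma$ is strictly decreasing in each variable and is $62m$-Lipschitz for the sup norm. It exceeds $-4mR$ at every point of $[1,3R]^m$ where $\chi_\sigma=0$. We break ties of rank by a fixed linear order.

Define "beats" as follows.

- If $\alpha\to\sigma$ and $\sigma$ is not the state of a leaf, all functions of $\sigma$ beat all functions of $\alpha$.
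- Between any other two owned functions, the higher rank wins.
- Owned functions beat all $\omega_j$, and $\omega_j$ beats $\omega_{j'}$ for $j<j'$.

This relation is asymmetric.

(d) *Existence of winners.* Let $V\ne\emptyset$ be admissible at $(x;u)\in X$, and let $O$ be the set of owners of its members. If $O=\emptyset$, the first $\omega_j$ in $V$ wins. Otherwise, by (6.3) and Lemma 5.3, $O\subset W_r$ for a non-leaf $r$.

Suppose first that some non-leaf state $\sigma\in O$ has no function $f_{\sigma,\nu}$ in $V$. Then $x_\sigma\ge0$ and $f_{\sigma,3R\mathbf 1}\le0$. For large $C$ this gives
$$\kappa_\sigma(x)\le m(3R+1)R^{-2}<\delta^{24}.$$
Any other $\alpha\in O$ without an arrow to $\sigma$ would give $\kappa_\sigma(x)\ge\delta^{15}(\delta^8-\delta^{11})\ge\delta^{24}$. So there is none, and $f_\sigma$ wins.

In the remaining case, let $H_\sigma$ be the rank of the highest function of $\sigma$ in $V$. For a non-leaf state this function is some $f_{\sigma,\nu}$. We have $\nu_k\le\ell_k$, since otherwise decreasing $\nu_k$ by one would strictly increase both the value and the rank. With (6.4) we obtain, for large $C$,
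$$|H_\sigma-h_\sigma(\ell)|\le62m\log_2(2R^2)<\sqrt R/50 .$$
Thus any gap of at least $\sqrt R/24$ between the numbers $h_\sigma(\ell)$ is respected by the ranks $H_\sigma$.

It suffices to show that "beats" is transitive on these highest functions, because their winner then wins $V$. We evaluate the weights at $\xi=\ell/R$.

*If $r$ is a main node other than a switch,* the terms $\chi$ vanish on $W_r$ and all arrows raise the rank. The relation is the order of ranks.

*If $r$ is an interior node of a wire* and the terms $\chi(\ell)$ vanish on $W_r$, we use part (b). Under (W1) the relation is the order of ranks. Under (W2) it is transitive, since one block of at most two elements beats the other. A term $\chi(\ell)$ can be nonzero only if $r=r_1$ is next to an upper switch with $\lambda_{\rm on}=1$. Then $\gamma_0=3$ and $\gamma_1=13n$, so (W2) holds with $\{b_0,b_1\}$ below. The term $\chi$ lowers only the state of weight $b_0$, and the same argument applies.

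*If $r$ is a switch,* with leaf state $\beta$, the arrows into off raise the rank, since $\chi$ is the same at both ends. The only other comparison not made by rank is that on beats $\beta$. If $\lambda_{\rm on}=1$, then $\psi_{\rm on}=\psi_{\rm off}+4$. So on beats all other states of $W_r$, and these are ordered by rank.

Now let $\lambda_{\rm on}<1$. At a lower switch $u_k>2^{R/5}>\delta^{-2}$ for large $C$, so $\beta\notin O$. At an upper switch $\ell_k<0.8R$, so $\chi$ vanishes on the highest functions and $\beta$ ranks below them all. In both cases the relation is the order of ranks.

(e) *The points of $D$.* At $B^j$ the only nonnegative functions are the $\omega_{j'}$ with $j'\ge j$, so $\omega_j$ wins.

At $p^\sigma$, by (6.3), only $\sigma$ and the states with an arrow to $\sigma$ own nonnegative functions. If the node of $\sigma$ is not a leaf, all $f_{\sigma,\nu}(p^\sigma)$ are negative, and $f_\sigma$ wins. At a lower leaf, $f_\beta$ wins by rank. At an upper leaf of index $k$ we have $\ell_k=R$. For large $C$, (6.4) shows that each nonnegative $f_{\mathrm{off},\nu}$ has $\nu_k\ge0.99R$. Its rank is then at most $R-5.4mR<-4mR$, so $f_\beta$ wins again.

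Both hypotheses of Lemma 3.1 hold. □

**Theorem 6.3.** *From a DQBF one can compute in polynomial time an integer $n$ and a normalized set $D\subset\mathbb Q^n_+\times\mathbb Q^n_+$ of at most $2n$ pairs, with $V_0(\Phi_D)=\{0\}$, such that:*

(a) *if the formula is true, then $D$ lies in the graph of a continuous strictly pseudomonotone function, $\Phi_D$ is approximable, and $\theta(D)=0$;*

(b) *if it is false, then $\theta(D)\ge(8n)^{-9}$, and no pseudomonotone multifunction on $\mathbb R^n_+$ has a graph passing within $(8n)^{-10}/L_D$ of every pair of $D$.*

*Hence approximability of polyhedral cuscos, with the dimension part of the input, is NEXP-hard.*

*Proof.* (a) Combine Propositions 5.2(a) and 6.2 with Proposition 2.3(a),(c).

(b) Combine Propositions 5.2(b), 6.1 and 2.3(c). □

**Remark 6.4.** By the nondeterministic time hierarchy theorem, there is $c>0$ such that no nondeterministic algorithm recognizes the approximable mappings $\Phi_D$, for finite $D$ of bit size $s$, in time $O(2^{s^c})$. No unproved assumption is involved.

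## 7. A matching estimate and final remarks

**Theorem 7.1.** *Given a finite normalized rational set $D$ and a rational $\varepsilon>0$, both in binary, it is NEXP-complete to distinguish $\theta(D)=0$ from $\theta(D)\ge\varepsilon$.*

*Proof.* Hardness follows from Theorem 6.3. For membership, put $\eta=\varepsilon/(8nL_D)$. Take rational $\eta$-nets, in the sup norm, of $[0,L_D]^n$ and of $\{\|y\|_\infty=1\}$. Both have at most exponential size. Guess a function from the first net to the second, and accept if its graph together with $D$ has defect at most $\varepsilon/2$.

If $\theta(D)=0$, rounding the values of a function with defect below $\varepsilon/4$ gives an accepted guess. Conversely, extending an accepted guess by nearest points gives $\theta(D)\le\varepsilon/2+2n\eta<\varepsilon$. □

**Remark 7.2.** Our bounds concern the hypothesis of [7], Theorem 6.8(b), and not the solvability of (MCP), which is trivial for $\Phi_D$. The conclusion of that theorem holds for every quasimonotone $\Phi\in\mathcal X$ with $V_0(\Phi)=\{0\}$, in line with known results such as [4].

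Indeed, suppose (MCP) has no solution. A solution $(x^k,y^k)$ of the variational inequality on $\{x\ge0:\langle\mathbf 1,x\rangle\le k\}$ then has a positive multiplier for the last constraint. It therefore points to each fixed $x\ge0$ once $k$ is large. Quasimonotonicity gives $\langle y,x^k-x\rangle\le0$ for $y\in\Phi(x)$, so any limit point of $x^k/k$ is a nonzero element of $V_0(\Phi)$.

**Remark 7.3.** We do not determine the least dimension in which Theorem 4.1 holds, nor whether approximability is decidable for polyhedral mappings. The upper bound of Theorem 7.1 concerns $\theta$, not the graphical distance to the pseudomonotone class.
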